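# Exact order of the inter-sample overshoot of linear fractional-order systems started from rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine by how much the output of a Caputo linear system of order $\alpha\in(0,1]$, driven through a zero-order hold, can exceed its largest sample. For a system started from rest, a fixed finite horizon, and a scalar output of relative degree $r$, we prove a dichotomy. Either the overshoot is zero for every sampling grid and input, so that a continuous-time output constraint is equivalent to its sampled version, or its worst value under bounded inputs has exact order $h^\gamma$ in the sampling period $h$, with an explicit $\gamma$. The first case occurs if and only if $r\alpha\le1$, the Markov parameters are collinear, and the memory kernel of the inverse system is nonincreasing and convex over the horizon. For single-input systems, $\gamma=1+r\alpha$ if $r\alpha<1$ and $\gamma=\min\{r\alpha,2\}$ if $r\alpha>1$. The orders for which the first case occurs on every horizon form an interval $(0,\alpha^*]$, and we determine when it is nonempty. For arbitrary initial states we give upper bounds and a finite set of sufficient constraints.

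**Keywords:** Sampled-data systems, Fractional-order systems, State constraints, Maximum principle

## 1 Introduction

### 1.1 Motivation & background

Fractional-order models describe processes with memory [2]. Under digital control their input is held between sampling instants, whereas their state constraints apply at all times. The resulting optimal control problems have finitely many variables and a continuum of constraints.

For integer-order systems, the constraint set can be eroded by a margin proportional to the sampling period [3], or replaced by adapted constraints that guarantee feasibility between samples [4, 5]. Schulze Darup [6] verifies such constraints by branch and bound. He also observes that the endpoints of a sampling interval suffice when the constraint normal is a left eigenvector of the system matrix.

Sopasakis [1] recently treated linear fractional-order systems. Their trajectories depend on all past inputs and have power-type singularities at the sampling instants. He encloses them using Bernstein polynomials on $N_s$ subintervals of each sampling interval, and bounds the conservatism by $O(N_s^{-\min\{1,2\alpha\}})$.

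These methods guard against inter-sample violations, but leave open when such violations are possible and how large they can be. In this paper we ask: *when is a sampled-data fractional state constraint really semi-infinite, and what is lost by imposing it only at the samples?* To our knowledge, this question has not been studied.

We answer it for one linear constraint, a fixed horizon, and a system started from rest. Theorem 2 characterizes the systems for which the samples suffice. For all other systems and small $h$, the feasible set is not a polyhedron and the worst overshoot under bounded inputs has exact order $h^\gamma$.

Smoothness alone does not predict $\gamma$. A single-input system of relative degree $r$ with $r\alpha<1$ has outputs with Hölder exponent only $r\alpha$, yet its overshoot is $O(h^{1+r\alpha})$. For $1<r\alpha<2$ the outputs are continuously differentiable, but the overshoot has order $h^{r\alpha}$. Thus $\gamma$ falls from nearly 2 to nearly 1 as $r\alpha$ crosses 1.

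Theorem 3 shows that if the samples suffice on every horizon, they still do when $\alpha$ is lowered. For arbitrary initial states, Theorem 1 gives sufficient constraints with conservatism $O(N_s^{-\gamma})$. This improves on the exponent in [1] for all single-input systems and whenever $\alpha>1/2$.

Our approach rests on the behavior of the output just after a peak. The closest earlier result is the extremum principle of Namba and Rybka [7, Lemma 2.2], which states that $\frac{\mathrm d}{\mathrm dt}\mathrm D^\alpha f\le0$ at an interior maximum of a sufficiently smooth $f$. Lemma 1 is an integrated, quantitative version for more general kernels. Our kernel condition resembles the complete positivity of Clément and Nohel [8], in which the inverse kernel is nonnegative and nonincreasing. Feng and Li [9] use that property to prove comparison and monotonicity results for Volterra equations and their discretizations. Between samples, convexity of the inverse kernel is needed and its sign plays no role. We also use a form of Navot's quadrature expansion [10] and the idea of subordination [11].

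### 1.2 Notation and preliminaries

We write $a\wedge b$ for the minimum, $(a)_+$ for the positive part, $\operatorname{co}$ for the convex hull, and $(f*g)(t)=\int_0^tf(t-s)g(s)\,\mathrm ds$. The letter $C$ denotes positive constants that depend only on the system, the constrained output and the horizon $T$.

For $a\in\mathbb R$, let $\omega_a(t)=t^{a-1}/\Gamma(a)$ for $t>0$ and $\omega_a(t)=0$ for $t\le0$. In particular, $\omega_0=0$. We have $\omega_a'=\omega_{a-1}$ on $(0,\infty)$, and $\omega_a*\omega_b=\omega_{a+b}$ for $a,b>0$.

A *series of index $a$* is a function $S=\sum_{j\ge0}S_j\omega_{a+j\alpha}$ whose scalar or matrix coefficients grow at most exponentially. It equals $t^{a-1}$ times an entire function of $t^\alpha$. Hence it can be differentiated termwise, and $S^{(i)}(t)=O(t^{a-1-i})$ on $(0,T]$. If $a>0$, it can be convolved termwise, and

$$\|(S*u)(t)-(S*u)(s)\|\le C_S\|u\|_\infty|t-s|^{a\wedge1},\qquad s,t\in[0,T].\tag{1}$$

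Indeed, $S*u=\omega_{a\wedge1}*\tilde u$ with $\|\tilde u\|_\infty$ bounded by a multiple of $\|u\|_\infty$, and for the kernel $\omega_{a\wedge1}$ the bound follows by direct integration.

## 2 Fractional-order systems

In this section we describe the sampled-data response and construct the inverse system. The Caputo derivative is $\mathrm D^\alpha x=\omega_{1-\alpha}*\dot x$ for $0<\alpha<1$, and $\mathrm D^1x=\dot x$. Consider

$$\mathrm D^\alpha x=Ax+Bu,\qquad x(0)=x_0,\qquad y=cx,\tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\le b$ is one row of a polyhedral state constraint. The solution is [1, Sec. 2]

$$x=x_0+\Phi*(Ax_0+Bu),\qquad\Phi=\sum_{j\ge0}A^j\omega_{(j+1)\alpha}.$$

Put $\nu=\|x_0\|+\|u\|_\infty$. By (1),

$$\|x(t)-x(s)\|\le C\nu|t-s|^\alpha.\tag{3}$$

A *grid* $\mathcal T$ is a sequence $0=t_0<\dots<t_N=T$, and $h$ denotes its largest step. A *held input* satisfies $u=u_k$ on $[t_k,t_{k+1})$. With $\Delta u_k=u_k-u_{k-1}$ and $u_{-1}=0$,

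$$y(t)=y^0(t)+\sum_kW(t-t_k)\Delta u_k,\qquad W=\sum_{j\ge1}M_j\omega_{1+j\alpha}.\tag{4}$$

Here $M_j=cA^{j-1}B\in\mathbb R^{1\times m}$ are the Markov parameters and $y^0=cx_0+\sum_{j\ge1}cA^jx_0\,\omega_{1+j\alpha}$. The output is absolutely continuous, and it is smooth off the grid.

We assume throughout that $y$ depends on $u$, that is, $W\ne0$. Define

$$r=\min\{j:M_j\ne0\},\quad p=\min\{j>r:M_j\ne0\},\quad q=\min\{j:M_j\notin\operatorname{span}M_r\},$$

with $\min\emptyset=\infty$. Thus $r$ is the relative degree and $r<p\le q$. Single-input systems have $q=\infty$. Set

$$\beta=r\alpha,\qquad\theta=(1+\beta)\wedge2,\qquad\kappa=\begin{cases}1,&\beta=1,\\0,&\beta\ne1.\end{cases}$$

Let $v=M_r^\top/\|M_r\|^2$ and let $w=Wv$ be the step response in the direction $v$. Since $\dot w\sim\omega_\beta$ at $0$, we can fix $h_0\in(0,1]$ such that $\dot w>0$ on $(0,h_0]$. For large $|\lambda|$, expand the rational function

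$$\varphi(\lambda):=\frac1{c(\lambda I-A)^{-1}Bv}=\sum_{j\ge0}d_j\lambda^{r-j}.$$

Then $d_0=1$, the $d_j$ grow at most exponentially, and

$$\Big(\sum_{j\ge0}d_jz^j\Big)\Big(\sum_{j\ge0}M_{r+j}v\,z^j\Big)=1.\tag{5}$$

When $\beta\le1$, we define the *inverse kernel* $\ell$ and the operator $\mathcal D$ by

$$\ell=\sum_{j\ge0}d_j\omega_{1-\beta+j\alpha},\qquad\mathcal Df=\kappa\dot f+\ell*\dot f.$$

The kernel is integrable on $(0,T)$, also for $\beta=1$ because $\omega_0=0$. For the integrator $\mathrm D^\alpha y=u$ we have $w=\omega_{1+\alpha}$, $\ell=\omega_{1-\alpha}$ and $\mathcal D=\mathrm D^\alpha$.

**Proposition 1 (Inverse system).** *Let $\beta\le1$. Every absolutely continuous $f$ satisfies*

$$f(t)-f(0)=(\dot w*\mathcal Df)(t),\qquad t\in[0,T].\tag{6}$$

*Moreover, there is a series $R$ of index $(q-r)\alpha$, with $R=0$ if $q=\infty$, such that $W=wM_r+w*R$ and, off the grid,*

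$$\mathcal Dy=M_ru+R*u+\mathcal Dy^0,\qquad\Big|\frac{\mathrm d}{\mathrm dt}\mathcal Dy^0(t)\Big|\le C\|x_0\|t^{\alpha-\theta}.\tag{7}$$

*Proof.* For $a>0$ we have $\mathcal D\omega_{1+a}=\sum_jd_j\omega_{1+a-\beta+j\alpha}$. When $\beta=1$, the term $j=0$ is $\kappa\omega_a$. So $\mathcal D$ lowers the index of a series of index greater than 1 by $\beta$, and (5) gives $\mathcal Dw=1$ on $(0,\infty)$.

The function $\kappa|\dot w|+|\dot w|*|\ell|$ is bounded on $(0,T]$. Fubini's theorem therefore gives $\dot w*\mathcal Df=(\mathcal Dw)*\dot f$ at every $t$, which is (6).

The function $W^\perp=W-wM_r$ is a series of index $1+q\alpha$, and it is zero if $q=\infty$. Let $R=(\mathcal DW^\perp)'$. Then $\mathcal DW^\perp=1*R$, so $W^\perp=w*R$ by (6). Applying $\mathcal D$ to (4) gives the identity in (7). The bound holds because $\mathcal Dy^0$ is a series of index $1+\alpha-\beta$ with coefficients linear in $x_0$. ∎

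Our goal is to determine the *overshoot*

$$\operatorname{ov}(x_0,u)=\max_{t\in[0,T]}y(t)-\max_{0\le k\le N}y(t_k).$$

For the uniform grid with $h=T/N$, let

$$V(h)=\max\{\operatorname{ov}(0,u):u\text{ held},\ \|u\|_\infty\le1\}.$$

This is the smallest margin for which $y(t_k)\le b-V(h)$ for all $k$ guarantees $y\le b$ on $[0,T]$, for all such inputs and all $b$. By homogeneity, any bounded input set with $0$ in its interior gives the same order in $h$.

The answer involves the condition

$$\beta\le1,\qquad q=\infty,\qquad\ell\text{ is nonincreasing and convex on }(0,T],\tag{E}$$

and the exponent

$$\gamma=\begin{cases}q\alpha\wedge(1+\beta),&\beta<1,\\ q\alpha\wedge2,&\beta=1,\ p<\infty\text{ and }M_p\text{ is a negative multiple of }M_r,\\ p\alpha\wedge2,&\beta=1\text{ otherwise},\\ \beta\wedge2,&\beta>1.\end{cases}\tag{8}$$

In every case $2\alpha\le\gamma\le\theta$.

## 3 Constraint handling

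### 3.1 Behavior after a peak

For $\beta\le1$, the number

$$\Lambda=\sup_{0<t\le T}(\ell'(t))_++\int_0^T(-\ell''(t))_+\,\mathrm dt\in[0,\infty]$$

vanishes exactly when $\ell$ is nonincreasing and convex on $(0,T]$. It limits how fast a function can fall from its running maximum.

**Lemma 1 (Descent from a peak).** *Let $\beta\le1$ and $\Lambda<\infty$. Let $f$ be absolutely continuous on $[0,T]$ and $C^1$ near $t^*\in(0,T)$. Suppose that $\dot f(t^*)=0$ and $0\le f(t^*)-f\le\rho$ on $[0,t^*]$. Then, for $t^*<t\le(t^*+h_0)\wedge T$,*

$$f(t^*)-f(t)\le\int_{t^*}^t\dot w(t-\tau)\big[\mathcal Df(t^*)-\mathcal Df(\tau)+\Lambda\rho\,(\tau-t^*)\big]\mathrm d\tau.\tag{9}$$

*Proof.* For $\tau\ge t^*$, the contribution of the past to $\mathcal Df(\tau)$ is

$$F(\tau)=\int_0^{t^*}\ell(\tau-s)\dot f(s)\,\mathrm ds.$$

This function is continuous on $[t^*,T]$, because $\dot f$ is bounded near $t^*$ and $\ell$ is integrable and continuous on $(0,T]$. Since $\dot f(t^*)=0$, we have $F(t^*)=\mathcal Df(t^*)$.

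Put $z=f(t^*)-f$. For $\tau>t^*$, integration by parts gives $F(\tau)=\ell(\tau)z(0)-\int_0^{t^*}\ell'(\tau-s)z(s)\,\mathrm ds$. Therefore

$$F'(\tau)=\ell'(\tau)z(0)-\int_0^{t^*}\ell''(\tau-s)z(s)\,\mathrm ds\le\Lambda\rho,$$

and so $F(\tau)\le\mathcal Df(t^*)+\Lambda\rho(\tau-t^*)$.

Let $\tilde f$ equal $0$ up to $t^*$ and $f-f(t^*)$ afterwards. Then $\mathcal D\tilde f$ equals $0$ before $t^*$ and $\mathcal Df-F$ afterwards. Applying (6) to $\tilde f$ gives

$$f(t^*)-f(t)=\int_{t^*}^t\dot w(t-\tau)\,[F(\tau)-\mathcal Df(\tau)]\,\mathrm d\tau.$$

Since $\dot w>0$ on $(0,h_0]$, (9) follows. ∎

### 3.2 Upper bounds

Under a zero-order hold, the term $M_ru$ of (7) cancels in (9). This leads to the following estimate, where

$$\varepsilon_{\mathcal T}=\max_k\,t_{k+1}^\alpha(1-t_k/t_{k+1})^\theta$$

measures how well the grid resolves the initial transient.

**Theorem 1 (Overshoot estimate).** *Consider any grid with $h\le h_0$ and any held input.*

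1. *If $x_0=0$, then $\operatorname{ov}(0,u)\le C\nu h^\gamma$.*
2. *For every $x_0$, $\operatorname{ov}(x_0,u)\le C\nu\min\{h^{2\alpha},\,h^\gamma+\varepsilon_{\mathcal T}\}$.*
3. *If $y(t_k)\le b$ for all $k$ and $cx_0\le b-\delta\nu$ with $\delta>0$, then $y\le b+C_\delta\nu h^\gamma$ on $[0,T]$, where $C_\delta$ also depends on $\delta$.*

*Proof.* We may assume that $y$ attains its maximum at some $t^*\in(t_l,t_{l+1})$. Then $\dot y(t^*)=0$, and the overshoot is at most $y(t^*)-y(t_{l+1})$. We claim that

$$y(t^*)-y(t_{l+1})\le C\nu h^\gamma+C\|x_0\|(t^*)^{\alpha-\theta}(t_{l+1}-t^*)^\theta.\tag{10}$$

Suppose first that $\beta<1$, or that $\beta=1$, $p\alpha<2$ and $M_p$ is a negative multiple of $M_r$. In the former case the leading term of $\ell$ is $\omega_{1-\beta}$. In the latter it is $-(M_pv)\,\omega_{p\alpha-1}$, by (5). Both are positive multiples of some $\omega_a$ with $0<a<1$. Hence $\ell'<0<\ell''$ near $0$, and $\Lambda<\infty$.

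By (1) and (7), for $t^*<\tau<t_{l+1}$,

$$|\mathcal Dy(t^*)-\mathcal Dy(\tau)|\le C\nu h^{((q-r)\alpha)\wedge1}+C\|x_0\|(t^*)^{\alpha-\theta}(t_{l+1}-t^*).$$

By (3) we can take $\rho=C\nu$ in Lemma 1. Also $\int_0^s\dot w=w(s)\le Cs^\beta$. Since $\gamma=\beta+[((q-r)\alpha)\wedge1]$ and $\theta=1+\beta$, (9) yields (10).

In the remaining cases $\beta\ge1$ and $\theta=2$. Off the grid,

$$\dot y=\dot y^0+\kappa M_ru+W''*u,\qquad|\ddot y^0(t)|\le C\|x_0\|t^{\alpha-2}.$$

If $\beta>1$, then $W''$ is a series of index $\beta-1$. If $\beta=1$, it has index $p\alpha-1$, or vanishes when $p=\infty$. By (1), $W''*u$ is therefore Hölder continuous with exponent $\gamma-1$ and constant $C\nu$. Integrating $\dot y(\tau)-\dot y(t^*)$ over $(t^*,t_{l+1})$ gives (10).

Part 1 is (10) with $x_0=0$. For part 3, if $y(t^*)>b$, then (3) gives $\delta\le C(t^*)^\alpha$. The last term of (10) is then at most $C_\delta\nu h^\theta$, and $\theta\ge\gamma$.

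For part 2, if $t^*\ge t_{l+1}/2$, the last term of (10) is at most $C\nu\varepsilon_{\mathcal T}$. Otherwise $t_l<t_{l+1}/2$, and the overshoot is at most

$$y(t^*)-y(0)\le C\nu t_{l+1}^\alpha\le2^\theta C\nu\varepsilon_{\mathcal T}.$$

Lastly, apply Lemma 1 to $f=y$ with the kernels of the integrator. For these, $\mathcal D=\mathrm D^\alpha$, $\Lambda=0$, and $\dot w>0$ everywhere. Since $\mathrm D^\alpha y=cAx+cBu$, (3) and (9) give the bound $C\nu h^{2\alpha}$. ∎

*Remark 1 (Tractable constraints).* A held input remains held on any finer grid. Suppose that the hold period is $T/N$, and let $K=NN_s\ge T/h_0$. Let $\mathcal T$ consist of the points $Tk/K$ and $T(k/K)^{\theta/\alpha}$ for $0\le k\le K$, which number at most $2K$.

For the second family, Bernoulli's inequality gives $1-t_k/t_{k+1}\le\theta/(\alpha(k+1))$. Refining a grid does not increase $\varepsilon_{\mathcal T}$, so $\varepsilon_{\mathcal T}\le CK^{-\theta}$. By part 2, the convex constraints

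$$y(t)+C\nu K^{-\gamma}\le b,\qquad t\in\mathcal T,$$

imply $y\le b$ on $[0,T]$ for every $x_0$, with conservatism at most $C\nu(NN_s)^{-\gamma}$. The exponent $\gamma$ is never below the exponent $1\wedge2\alpha$ of [1, Theorem 1], and it is strictly larger if $m=1$ or $\alpha>1/2$. We have not tracked the constant $C$.

*Remark 2 (Unbounded inputs).* If $x_0=0$, $\beta<1$, $q=\infty$ and $h\le h_0$, then (9) gives the explicit bound $\operatorname{ov}(0,u)\le2\Lambda\|y\|_\infty\int_0^hw$. Hence, whatever the size of the input, $|y(t_k)|\le b$ for all $k$ implies

$$\|y\|_\infty\le\frac b{1-2\Lambda\int_0^hw},$$

provided the denominator is positive.

### 3.3 Lower bounds

In this section $x_0=0$ and the grid is uniform, with $h=T/N\to0$. We first compute the ripple produced by holding a smooth input.

Let $C_+^\infty$ denote the smooth functions on $\mathbb R$ with support in $(0,\infty)$. For scalar $\eta\in C_+^\infty$ and an integer $i>1+\beta$, define

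$$\eta^\sharp=\Big(\sum_jd_j\omega_{i-1-\beta+j\alpha}\Big)*\eta^{(i)}\in C_+^\infty.$$

By (5), $w*\eta^\sharp=\omega_i*\eta^{(i)}=\eta$. If $\beta\le1$, integration by parts gives $\eta^\sharp=\kappa\ddot\eta+\ell*\ddot\eta$.

**Lemma 2 (Ripple).** *Let $g\in C_+^\infty$ be $\mathbb R^m$-valued and let $\eta=W*g$. There are held inputs, linear in $g$ and bounded uniformly in $h$, for which*

$$\max_k|y(kh)-\eta(kh)|=o(h^\theta),$$

$$y(T-h/2)=\eta(T-h/2)+\zeta h^\theta M_rg(T)+o(h^\theta).$$

*The constant $\zeta$ depends only on $\beta$. It is positive if $\beta\le1$ and zero if $\beta>1$.*

*Proof.* For $t\in[0,T]$, let $\phi_t(s)=W(s)g(t-s)$, which vanishes at $s=0$ and for $s\ge T$. Let $P$ be the 1-periodic function equal to $\xi(1-\xi)$ on $[0,1]$. The error formula of the trapezoidal rule gives

$$E_h(t):=h\sum_{j\ge1}\phi_t(jh)-\eta(t)=\frac{h^2}2\int_0^\infty P(s/h)\phi_t''(s)\,\mathrm ds.$$

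The formula is valid on the first interval too, since $s\phi_t'(s)\to0$ as $s\to0$ and $s\phi_t''(s)$ is integrable. We claim that, uniformly in $t$,

$$E_h(t)=-Zh^\theta M_rg(t)+o(h^\theta),\tag{11}$$

with $Z>0$ for $\beta\le1$ and $Z=0$ for $\beta>1$.

If $\beta<1$, then $s^{2-\beta}\phi_t''(s)$ is bounded and tends to $M_rg(t)/\Gamma(\beta-1)$ as $s\to0$, both uniformly in $t$. Substituting $s=h\xi$ and using dominated convergence gives (11) with

$$Z=-\frac1{2\Gamma(\beta-1)}\int_0^\infty P(\xi)\xi^{\beta-2}\,\mathrm d\xi\in(0,\infty).$$

If $\beta\ge1$, the map $t\mapsto\phi_t''$ is continuous from $[0,T]$ to $L^1(0,T)$, so its range is compact. The bounded functions $P(\cdot/h)$ converge weak-* to their mean $1/6$, hence uniformly on that range. Thus $h^{-2}E_h(t)\to-\phi_t'(0^+)/12$ uniformly, which is (11) with $Z=\kappa/12$.

Now take $\Delta u_k=hg(kh)$, so that $\|u\|_\infty\le T\max_{[0,T]}\|g\|$. By (4), $y=\eta+E_h$ at the grid points. At $t=T-h/2$,

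$$y(t)=h\sum_{j\ge1}\phi_t\big((j-\tfrac12)h\big)=\eta(t)+2E_{h/2}(t)-E_h(t).$$

Finally, replace $g$ by $g+Zh^\theta(M_rg)^\sharp v$ in the definition of the input. By linearity and (11), this adds $Zh^\theta M_rg(t)+O(h^{2\theta})$ to the output at each of these times. The assertion follows with $\zeta=(2-2^{1-\theta})Z$. ∎

**Proposition 2 (Lower bound).** *If (E) fails, then $\liminf_{h\to0}h^{-\gamma}V(h)>0$.*

*Proof.* We show that $\liminf h^{-a}V(h)>0$ for each of the following exponents:

- (a) $a=\beta$, if $\beta>1$;
- (b) $a=q\alpha$, if $q<\infty$;
- (c) $a=p\alpha$, if $\beta=1$, $p\alpha<2$ and $M_p$ is a positive multiple of $M_r$;
- (d) $a=\theta$, whenever (E) fails.

These cover all values in (8), since $p=q$ when $M_p$ is not a multiple of $M_r$. By homogeneity, it suffices to use inputs bounded uniformly in $h$. In (a)–(c) the input is zero except on the last $L$ intervals, where we write $t=T-Lh+h\tau$. All expansions are uniform in $\tau\in[0,L]$.

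(a) Take $L=2$ and the increments $v$ and $-(2^\beta-1)v$. Then

$$\Gamma(1+\beta)h^{-\beta}y\to\tau^\beta-(2^\beta-1)(\tau-1)_+^\beta.$$

The limit equals $0,1,1$ at $\tau=0,1,2$. Its derivative at $\tau=1$ is $\beta>0$, so its maximum exceeds 1.

(b) Choose $v_\perp$ with $M_rv_\perp=0$ and $M_qv_\perp=1$, so that $M_jv_\perp=0$ for $j<q$. Take $L=1$ and the input $\Gamma(1+\beta)h^{a-\beta}v-\Gamma(1+a)v_\perp$. Then $h^{-a}y\to\tau^\beta-\tau^a$, which vanishes at both endpoints and is positive between them.

(c) Here $1<a<2$ and $w(t)=t+\mu t^a+o(t^a)$ with $\mu>0$. Take $L=3$ and the increments $-v,2v,-v$. Then

$$y=hY_1(\tau)+\mu h^aY_a(\tau)+o(h^a),\qquad Y_s(\tau):=-\tau^s+2(\tau-1)_+^s-(\tau-2)_+^s.$$

We have $Y_1\le0$ on $[0,3]$ and $Y_1=0$ on $[2,3]$. Also $Y_a$ is strictly concave on $[2,3]$, because $\tau^{a-2}$ is strictly convex.

Let $\bar Y_a=\sum_{k=0}^2\xi_k(\tau-k)_+$ be the piecewise linear interpolant of $Y_a$ at the integers. Subtract $\mu h^{a-1}\xi_kv$ from the $k$th increment. Since $2a-1>a$, the output becomes $hY_1+\mu h^a(Y_a-\bar Y_a)+o(h^a)$. Its samples are at most $o(h^a)$, while $(Y_a-\bar Y_a)(5/2)>0$.

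(d) Suppose first that $\beta>1$. Take $\chi\in C_+^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $[T/2,T]$, and let

$$\eta_h(t)=\chi(t)\big[T^2-(t-T+h/2)^2\big].$$

This is a combination of the fixed functions $\chi,t\chi,t^2\chi$ with bounded coefficients. By linearity, Lemma 2 applies to $g=\eta_h^\sharp v$. Since $\eta_h(T-h/2)=T^2$ and $\eta_h(kh)\le T^2-h^2/4$, the overshoot is at least $h^2/4-o(h^2)$.

Suppose now that $\beta\le1$. By Lemma 2, it suffices to find $g$ such that $M_rg(T)>0$ and $\eta=W*g$ equals $\max_{[0,T]}\eta$ near $T$. At least one of three cases occurs.

- *$q<\infty$.* By Proposition 1, $Wv_\perp=w*Rv_\perp$, so $Rv_\perp$ is not identically zero on $(0,T)$. Choose $\chi\in C_+^\infty$ with $(Rv_\perp*\chi)(T)<0$, and set $g=\chi v_\perp-(Rv_\perp*\chi)v$. Then $\eta=0$ and $M_rg(T)>0$.

- *$\ell'(s_0)>0$ for some $s_0\in(0,T)$.* Let $\chi\ge0$ be a nonzero smooth function supported sufficiently close to $T-s_0$. Take $\eta=1*\chi$ and $g=\eta^\sharp v$. Then $\eta$ is nondecreasing and is constant near $T$, and $M_rg(T)=\int_0^T\ell'(T-s)\chi(s)\,\mathrm ds>0$.

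- *$\ell''(s_0)<0$ for some $s_0\in(0,T)$.* With $\chi$ as in the previous case, take $\eta=-\chi$ and $g=\eta^\sharp v$. Then $\eta\le0$, $\eta=0$ near $T$, and $M_rg(T)=-\int_0^T\ell''(T-s)\chi(s)\,\mathrm ds>0$. ∎

### 3.4 When the samples suffice

We can now state the main result. For $x_0=0$, $b>0$ and the uniform grid, let

$$\mathcal F_N=\{(u_0,\dots,u_{N-1})\in\mathbb R^{mN}:y(t)\le b\text{ for all }t\in[0,T]\}.$$

**Theorem 2 (Dichotomy).** *Let $x_0=0$ and fix $T>0$ and $b>0$. The following are equivalent.*

1. *Condition (E) holds.*
2. *For every grid, every held input and every $l$,*
$$y(t)\in\operatorname{co}\{y(t_0),\dots,y(t_{l+1})\},\qquad0\le t\le t_{l+1}.$$
3. *$\mathcal F_N$ is a polyhedron for infinitely many $N$.*
4. *$V(T/N)=0$ for infinitely many $N$.*

*If these statements fail, then for all sufficiently small $h=T/N$,*

$$C^{-1}h^\gamma\le V(h)\le Ch^\gamma.$$

*Proof.* 1 ⇒ 2. Suppose that the maximum of $y$ on $[0,t_{l+1}]$ is not attained at a grid point, and let $t^*$ be the last maximizer. By (7), $\mathcal Dy=M_ru$ is constant near $t^*$. Since $\Lambda=0$, Lemma 1 gives $y(t)\ge y(t^*)$ for $t$ slightly larger than $t^*$, a contradiction. Replacing $u$ by $-u$ gives the same conclusion for the minimum.

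2 ⇒ 3. The set $\mathcal F_N$ is described by the $N$ inequalities $y(kh)\le b$, $1\le k\le N$.

3 ⇒ 4. Let $\mathcal F_N$ be a polyhedron, with $h\le h_0$. Write $y(t)=\langle\psi(t),\mathbf u\rangle$, where $\mathbf u=(u_0,\dots,u_{N-1})$. The set $\mathcal Q=\operatorname{co}\psi([0,T])$ is compact and contains $\psi(0)=0$, and its polar is $b^{-1}\mathcal F_N$. By the bipolar theorem, $\mathcal Q$ is a polytope.

Each vertex of $\mathcal Q$ equals $\psi(t)$ for some $t$. Suppose that $t\in(lh,(l+1)h)$. For every $\mathbf u$ in the normal cone at this vertex, $t$ maximizes $y$, so $\langle\dot\psi(t),\mathbf u\rangle=0$. That cone has nonempty interior, so $\dot\psi(t)=0$. But the block of $\dot\psi(t)$ that multiplies $u_l$ is $W'(t-lh)$, which is nonzero because $\dot w>0$ on $(0,h_0]$. Hence every vertex corresponds to a grid point, and $V(h)=0$.

The implication 4 ⇒ 1 and the lower bound follow from Proposition 2. The upper bound is part 1 of Theorem 1. ∎

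Projections of polyhedra are polyhedra. So when (E) fails and $h$ is small, no finite system of linear inequalities describes $\mathcal F_N$, even with slack variables.

*Remark 3 (Other initial states).* If $Ax_0+B\bar u=0$ for some $\bar u$, then $x-x_0$ is the response from rest to $u-\bar u$. The theorem therefore applies to deviations from any equilibrium.

If $A=aI$, then for every $c$ and $x_0$ the function $z=c(x-x_0)$ solves $\mathrm D^\alpha z=az+\tilde u$ with a held input $\tilde u$. This scalar system has $\ell=\omega_{1-\alpha}-a$, so (E) holds. By separation, $x(t)\in\operatorname{co}\{x(t_0),\dots,x(t_{l+1})\}$ for $t\le t_{l+1}$. For such systems every convex state constraint can be imposed at the samples alone.

*Remark 4 (Scale functions).* If (E) holds for all $T$, two integrations by parts put $s\varphi(s^\alpha)=\kappa s^2+s^2\int_0^\infty e^{-st}\ell(t)\,\mathrm dt$ in Lévy–Khintchine form, with jump density $\ell''$. Its reciprocal is the Laplace transform of $w$. Thus $w$ is the scale function of a possibly killed spectrally negative Lévy process [13]. None of our proofs uses this.

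### 3.5 The critical order

We now fix $A$, $B$ and $c$, which determine $r$, $q$ and $\varphi$, and let $\alpha$ vary. We write $\ell_\alpha$ for the inverse kernel. We first give a frequency-domain test for the kernel condition in (E).

**Lemma 3 (Phase test).** *Let $\alpha<1/r$. Suppose that $\varphi$ has no pole in $\{\lambda\ne0:|\arg\lambda|\le\alpha\pi\}$, and that its pole at $0$, if any, has order less than $1/\alpha$. If $\operatorname{Im}\varphi\ge0$ on the ray $\arg\lambda=\alpha\pi$, then $\ell_\alpha$ is nonincreasing and convex on $(0,\infty)$.*

*Proof.* Hankel's formula states that $\omega_a(t)=\frac1{2\pi\mathrm i}\int_{\mathcal H}e^{st}s^{-a}\,\mathrm ds$ for all real $a$ and $t>0$, where $\mathcal H$ winds around the negative real axis. Choose $\mathcal H$ outside a large disc, where the expansion of $\varphi(s^\alpha)$ converges uniformly. Then

$$\ell_\alpha'(t)=\frac1{2\pi\mathrm i}\int_{\mathcal H}e^{st}\varphi(s^\alpha)\,\mathrm ds.$$

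The assumptions on the poles allow us to collapse $\mathcal H$ onto the negative axis, which gives

$$-\ell_\alpha'(t)=\frac1\pi\int_0^\infty e^{-\xi t}\operatorname{Im}\varphi(\xi^\alpha e^{\mathrm i\alpha\pi})\,\mathrm d\xi.$$

The right-hand side is nonnegative and nonincreasing in $t$. ∎

**Theorem 3 (Critical order).** *Let $q=\infty$. The orders $\alpha\in(0,1]$ for which (E) holds for every $T>0$ form an interval $(0,\alpha^*]$ with $0\le\alpha^*\le1/r$. Moreover, $\alpha^*>0$ if and only if $\varphi$ has no pole on $(0,\infty)$ and $\varphi'>0$ there.*

*Proof.* Denote this set of orders by $\mathcal A\subseteq(0,1/r]$. Let $\alpha\in\mathcal A$ and $0<\sigma<1$. There is a positive random variable $X$, whose density is the M-Wright function, such that $\mathbb EX^a=\Gamma(1+a)/\Gamma(1+\sigma a)$ for all $a>-1$ [12]. Hence $\mathbb E\,\omega_{1+a}(t^\sigma X)=\omega_{1+\sigma a}(t)$. Summing over $a=(j-r)\alpha$, which absolute convergence permits, we obtain

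$$\ell_{\sigma\alpha}(t)=\mathbb E\,\ell_\alpha(t^\sigma X)+\kappa\,\omega_{1-\sigma}(t).$$

The last term accounts for $j=0$ when $r\alpha=1$. A nonincreasing convex function of the increasing concave function $t^\sigma$ is nonincreasing and convex. Thus $\sigma\alpha\in\mathcal A$. Also, $\ell_\alpha(t)$ is continuous in $\alpha\in(0,1/r]$ for each $t>0$, so $\mathcal A$ is closed in $(0,1/r]$. This proves the first assertion.

Suppose that $\alpha^*>0$ and take $\alpha<\alpha^*$, so that $\beta<1$. By monotonicity and convexity, $|\ell_\alpha(t)|+t|\ell_\alpha'(t)|=O(t^{-\beta}+t)$ on $(0,\infty)$. The function

$$\Psi(s)=s\int_0^\infty e^{-st}\ell_\alpha(t)\,\mathrm dt=\int_0^\infty e^{-\xi}\ell_\alpha(\xi/s)\,\mathrm d\xi$$

is therefore analytic for $s>0$. Termwise integration gives $\Psi(s)=\varphi(s^\alpha)$ for large $s$, and hence for all $s>0$. So $\varphi$ has no positive pole. Moreover,

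$$\Psi'(s)=-s^{-2}\int_0^\infty\xi e^{-\xi}\ell_\alpha'(\xi/s)\,\mathrm d\xi>0,$$

because $\ell_\alpha'\le0$, with strict inequality near $0$. Hence $\varphi'>0$ on $(0,\infty)$.

Conversely, suppose that the rational function $\lambda\varphi'(\lambda)$ is finite and positive on $(0,\infty)$. At each of $0$ and $\infty$ it is asymptotic to a positive multiple of an integer power of $\lambda$. It is therefore finite, with positive real part, in some sector $\{\lambda\ne0:|\arg\lambda|\le\vartheta_0\}$. For $\lambda=\xi e^{\mathrm i\vartheta}$ in this sector,

$$\partial_\vartheta\operatorname{Im}\varphi(\lambda)=\operatorname{Re}\big(\lambda\varphi'(\lambda)\big)>0.$$

So $\operatorname{Im}\varphi>0$ for $0<\vartheta\le\vartheta_0$, and Lemma 3 applies to all sufficiently small $\alpha$. ∎

The critical order can lie strictly between $0$ and $1/r$. Take $\varphi(\lambda)=\lambda^3-\lambda^2+\lambda$. Then $\varphi'>0$, so $\alpha^*>0$. However, $\ell_{1/3}=-\omega_{1/3}+\omega_{2/3}$ increases near $0$, so $\alpha^*<1/3$.

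## 4 Examples

We apply the results to the two benchmark systems of [1], started from rest. All conclusions are analytical.

### 4.1 A fractional oscillator

Let

$$A=\begin{bmatrix}0&1\\-2&-0.4\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

For $y=x_1$ we have $r=2$ and $\varphi(\lambda)=\lambda^2+0.4\lambda+2$. For $\alpha\le1/2$, the kernel $\ell=\omega_{1-2\alpha}+0.4\,\omega_{1-\alpha}+2$ is nonincreasing and convex. Hence $\alpha^*=1/2$. At two of the four orders tested in [1], namely $0.35$ and $0.5$, bounds on $x_1$ therefore need no enclosure from rest, whatever the sampling period. For $\alpha>1/2$ we have $V(h)=\Theta(h^{2\alpha})$.

For $y=x_2$ we have $r=1$ and $\varphi(\lambda)=\lambda+0.4+2/\lambda$, so $\alpha^*=0$. Here $\ell=\omega_{1-\alpha}+0.4+2\omega_{1+\alpha}$. Differentiation shows that (E) holds exactly when $\alpha<1$ and

$$T^{2\alpha}\le\frac{\Gamma(1+\alpha)}{2\,\Gamma(1-\alpha)}.$$

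For $\alpha=1/2$ this reads $T\le1/4$. In all other cases, $V(h)=\Theta(h^{1+\alpha})$.

### 4.2 A diffusion chain

Let $n\ge2$, let $A$ be tridiagonal with $-1$ on the diagonal and $0.2$ beside it, and let $B=[1\ 0\ \cdots\ 0\ 1]^\top$. By symmetry, it is enough to consider $y=x_j$ with $j\le n'=\lceil n/2\rceil$. We show that $\alpha^*=1/j$.

The first $n'$ states form a system driven at its first node. Its matrix $J$ is the leading block of $A$, with $0.2$ added to the last diagonal entry if $n$ is even, or to the last subdiagonal entry if $n$ is odd. Let $J_i$ be $J$ without its first $i-1$ rows and columns, and let $f_i(\lambda)=[(\lambda I-J_i)^{-1}]_{11}$. Successive elimination gives $1/\varphi=f_1\cdots f_j$, so $r=j$.

Each $J_i$ is diagonally similar to a symmetric matrix, and its eigenvalues are negative by Gershgorin's theorem. So $f_i$ is a convex combination of functions $1/(\lambda+a)$ with $a>0$. In particular, $f_i(0)>0$, and for $0\le\arg\lambda<\pi$ we have $f_i(\lambda)\ne0$ and $-\arg\lambda\le\arg f_i(\lambda)\le0$. Lemma 3 therefore applies for every $\alpha<1/j$, and Theorem 3 gives $\alpha^*=1/j$.

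At the order $\alpha=0.75$ used in [1], we obtain the following.

| Constrained state | $r\alpha$ | $V(h)$ |
|---|---|---|
| $x_1$ | $0.75$ | $0$ for every $h$ |
| $x_2$, if $n\ge3$ | $1.5$ | $\Theta(h^{3/2})$ |
| $x_j$, $3\le j\le n'$ | $\ge2.25$ | $\Theta(h^2)$ |

## 5 Conclusions

For a linear fractional-order system started from rest, a linear state constraint reduces to its samples precisely under condition (E). Otherwise, for small sampling periods, its feasible set is not polyhedral and the worst overshoot under bounded inputs has the exact order given by (8). If the reduction holds on every horizon, it also holds at every lower fractional order.

Our lower bounds concern one constraint at a time and worst-case inputs. For initial states that are not equilibria, we have proved only upper bounds. It remains to determine the overshoot of optimal trajectories for a given cost, and to extend the characterization to nonlinear systems.
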